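# Collapse and fragmentation of optimally designed Vlasov–Poisson equilibria in two dimensions as the regularization vanishes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sharp limit is established on the shapes produced by optimal design of Vlasov–Poisson equilibria with an ensemble functional. The plasma has unit mass and temperature $T$ and occupies a smooth bounded convex planar domain. The external potential ranges over $H^1_0$ without pointwise bounds, and the weight $\alpha$ of its $H^1$ cost tends to zero. For every $C^2$ valley function that attains its minimum only in the interior, each limit of optimal densities is shown to consist of at most $N(T)$ point masses, where $N(T)$ is the largest integer $n$ with $64\pi^2T^2n(n-1)\le 1$. If the valley grows quadratically away from a smooth curve of minima, and $T$ avoids an explicit sequence, there are exactly $N(T)$ masses and they are equal. For such valleys, a sharp lower bound on the energy of the confining field determines the optimal value up to $O(\alpha)$.

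## 1 Introduction

Holding a plasma in a prescribed region requires an external field that balances both thermal pressure and Coulomb repulsion. Borzì, Infante and Mascali [1] proposed to find such a field by minimizing

$$
J_\alpha(u)=\int_\Omega V\rho\,dx+\frac\alpha2\|u\|^2_{H^1(\Omega)}. \tag{1.1}
$$

Here $u$ is the external potential, $\rho$ is the Maxwellian equilibrium density that it produces, and $V$ is a valley function. The first term is an ensemble cost in the sense of Brockett [2]. It is suggested in [1] that multimodal and ring-shaped densities can be designed by a suitable choice of $V$.

One may expect such designs to become more accurate as $\alpha$ decreases. We show that in two dimensions, the setting of the computations in [1], there is a sharp obstruction. We normalize $\inf V=0$ and minimize over $H^1_0(\Omega)$. The results are the following.

1) For every $C^2$ valley whose minimum points are interior, and also for the step function of an open set compactly contained in $\Omega$, each limit of optimal densities as $\alpha\to0$ has the form $\sum_{i=1}^n m_i\delta_{x_i}$ with
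$$
n\le N(T):=\max\{k\in\mathbb N:\ 64\pi^2T^2k(k-1)\le1\}.
$$
At the temperature $T=1$ used in [1], the plasma collapses to one point (Theorem 4.1).

2) Suppose that $V$ is comparable to $\operatorname{dist}(\cdot,K)^2$, where $K\subset\Omega$ is a finite union of points and smooth compact curves. Then every control satisfies
$$
\int_\Omega|\nabla u|^2dx\ \ge\ \gamma\log\frac1{\int_\Omega V\rho\,dx}-C,\qquad 
\gamma=\min_{n\in\mathbb N,\ 1\le n\le\#K}\frac{(8\pi Tn+1)^2}{4\pi n},
$$
and $\gamma$ is the best constant (Theorem 5.1).

3) For the valleys in 2), $\min J_\alpha=\frac\gamma2\alpha\log\frac1\alpha+O(\alpha)$. Outside an explicit sequence of temperatures, each limit consists of exactly $\min\{N(T),\#K\}$ equal masses at distinct points. Thus the bound in 1) is attained (Theorem 5.2).

4) For a circular valley of this type in the disc, the best radial control has cost of order $\alpha^{2/3}$, so optimal controls break the symmetry when $\alpha$ is small (Theorem 6.1).

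The mechanism is that, in a quadratic valley, a clump of mass $m$ requires the field energy $\big(16\pi T^2+4Tm+\frac{m^2}{4\pi}\big)\log\frac1\alpha$ to leading order. The first term does not depend on $m$ and favours few clumps. The last term favours many.

The closest earlier works are [1] and its continuation [3]. In two dimensions, [1] obtains optimal controls under pointwise bounds on $u$ or with an $H^2$ cost. The paper [3] treats further design criteria and computes an annular design. Both work at fixed $\alpha$, and we know of no earlier result on the limiting shapes. For a given external potential, the equilibrium problem and its free energy are studied in [3, 4, 5].

Our tools come from the analysis of the Liouville equation. We use Moser's inequality [6] and its dual form, the logarithmic Hardy–Littlewood–Sobolev inequality of Carlen and Loss [7] and Beckner [8]. Aubin [9] and Chen and Li [10] showed that Moser's constant improves when the mass is spread over separated regions. We adapt their cutoff argument to show that limits have finite support. Scale-invariant improvements, with an arbitrarily small loss in the leading constant, are due to Malchiodi and Ruiz [11]. Lemma 5.2 below is an inequality of this kind for any number of scales and without that loss. Counting energy scale by scale is an idea from the vortex ball constructions [12, 13].

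Quantized concentration is classical for solutions of the Liouville equation [14, 15], and Coulomb repulsion is known to select equal droplets in copolymer models [16, 17]. Those results concern different energies and do not apply to (1.1).

Section 2 formulates the design problem and rewrites the cost of a control. Section 3 constructs confining fields. Section 4 bounds the number of concentration points for general valleys. Section 5 proves the sharp lower bound and the exact fragmentation. Section 6 applies the results to examples, including those of [1, 3], and is followed by a short conclusion.

## 2 Equilibrium solutions and the design problem

Let $\Omega\subset\mathbb R^2$ be a bounded convex domain with smooth boundary and diameter $R$, and fix $T>0$. We write $\|\cdot\|$ for the $L^2(\Omega)$ norm and $\rho(E)=\int_E\rho$. Functions on $\Omega$ are extended by zero. Positive constants $c,C$ may depend on $\Omega$, $T$, $V$ and on objects declared fixed, but not on $\alpha$ or on the control.

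The Maxwellian $(2\pi T)^{-1}\rho(x)e^{-|v|^2/2T}$ is a steady state of the Vlasov–Poisson system with external potential $u$ when

$$
-\Delta U=\rho=\frac{e^{-(U+u)/T}}{\int_\Omega e^{-(U+u)/T}dx}\quad\text{in }\Omega,\qquad U=0\quad\text{on }\partial\Omega. \tag{2.1}
$$

A total charge $Q$ reduces to this case by rescaling the potentials, which replaces $T$ with $T/Q$.

Let $G$ be the Dirichlet Green's function, so that $0\le G(x,y)\le\frac1{2\pi}\log\frac R{|x-y|}$. We set

$$
S(\nu)=\int\nu\log\nu,\qquad D(\nu)=\iint G(x,y)\nu(x)\nu(y),\qquad I(\nu,\nu')=\frac1{2\pi}\iint\log\frac1{|x-y|}\,\nu(x)\nu'(y),
$$

and $I(\nu)=I(\nu,\nu)$. Moser's inequality [6] gives

$$
\log\int_\Omega e^w\le\frac1{16\pi}\|\nabla w\|^2+C,\qquad w\in H^1_0(\Omega). \tag{2.2}
$$

The logarithmic Hardy–Littlewood–Sobolev inequality [7, 8] gives, for every probability density $\nu\in L^2(\Omega)$,

$$
S(\nu)\ge4\pi I(\nu)-1-\log\pi\ge4\pi D(\nu)-C. \tag{2.3}
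$$

By (2.2), $e^{-u/T}\in L^2(\Omega)$ for every $u\in H^1_0(\Omega)$. Under this condition, (2.1) has exactly one solution $U\in H^2(\Omega)\cap H^1_0(\Omega)$; see [3, Theorem 5.1]. It is convenient to take $w=-(U+u)/T$ as the unknown.

**Lemma 2.1.** *The formulas*
$$
Z=\int_\Omega e^w,\qquad \rho=\frac{e^w}Z,\qquad U=\int_\Omega G(\cdot,y)\rho(y)\,dy,\qquad u=-Tw-U
$$
*define a bijection $w\mapsto u$ of $H^1_0(\Omega)$, and $(U,\rho)$ solves (2.1). Moreover, $\|U\|\le C$ and*
$$
\|\nabla u\|^2=T^2\|\nabla w\|^2+2T\int w\rho+D(\rho), \tag{2.4}
$$
$$
\|\nabla w\|^2+\Big|\int w\rho\Big|+D(\rho)\le C(1+\|\nabla u\|^2). \tag{2.5}
$$

*Proof.* The first assertion follows from the unique solvability of (2.1). The bound on $U$ holds because $\sup_y\|G(\cdot,y)\|<\infty$. Expanding the square and using $-\Delta U=\rho$ gives (2.4). By Jensen's inequality,
$$
\int w\rho=S(\rho)+\log Z\ge\frac1{|\Omega|}\int_\Omega w\ge-C\|\nabla w\|.
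$$
Together with (2.4) and $D(\rho)\ge0$, this gives (2.5). ∎

From now on, $u,w,Z,\rho,U$ are related as in this lemma.

**Lemma 2.2.** *If $V$ is bounded and measurable and $\alpha>0$, then $J_\alpha$ attains its minimum on $H^1_0(\Omega)$.*

*Proof.* By (2.5), a minimizing sequence has a subsequence with $w_k\rightharpoonup w$ in $H^1_0$ and $w_k\to w$ almost everywhere. By (2.2), $e^{w_k}$ is bounded in $L^4$, so it converges to $e^w$ in $L^2$. Hence $\rho_k\to\rho$ in $L^2$ and $u_k\rightharpoonup u$ in $H^1_0$. The norm is weakly lower semicontinuous, so $u$ is a minimizer. ∎

Adding a constant to $V$ does not change the minimizers. We take $V$ bounded, measurable and nonnegative, and consider two assumptions. In both, $K$ is a nonempty compact subset of $\Omega$.

**(V1)** $V$ is bounded away from zero outside every neighbourhood of $K$. The set $K_0$ of points $a\in K$ such that $V(x)\le C_a|x-a|^2$ on $\Omega$, for some $C_a$, is dense in $K$.

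**(V2)** $K$ is a finite union of points and compact regular $C^1$ curves, and $c\operatorname{dist}(x,K)^2\le V(x)\le C\operatorname{dist}(x,K)^2$ on $\Omega$.

Assumption (V2) implies (V1). Assumption (V1) holds for every $V\in C^2(\overline\Omega)$ whose minimum value $0$ is attained only in $\Omega$. It also holds for $V=1-\mathbf 1_O$, where $O$ is nonempty and open with $\overline O\subset\Omega$.

Under (V1), fix a set $F\subset\Omega$ of positive measure on which $V\ge c$, and let $\sigma=\mathbf 1_F/|F|$. Jensen's inequality gives $\int V\rho\ge cZ^{-1}\exp\int w\sigma$, that is,

$$
\log Z\ge-\log\int V\rho+\int w\sigma-C. \tag{2.6}
$$

We use the notation

$$
\Lambda=\log\frac1\alpha,\qquad \gamma_n=16\pi T^2n+4T+\frac1{4\pi n},\qquad T_n=\frac1{8\pi\sqrt{n(n+1)}},\qquad T_0=\infty.
$$

The difference $\gamma_{n+1}-\gamma_n$ has the sign of $T-T_n$, and $N(T)=n$ for $T_n<T\le T_{n-1}$. Let

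$$
N_*=\min\{N(T),\#K\},\qquad\gamma=\gamma_{N_*}=\min_{1\le n\le\#K}\gamma_n.
$$

The set $\mathcal N$ of integers attaining this minimum is $\{N_*\}$, unless $T=T_{N_*-1}$, in which case it is $\{N_*-1,N_*\}$.

A family $(u_\alpha)$ is called *almost optimal* if $J_\alpha(u_\alpha)\le\min J_\alpha+C_0\alpha$ for a fixed $C_0$. A *limit distribution* of the family is a weak limit of its densities, as probability measures on $\overline\Omega$, along a sequence $\alpha\to0$. By compactness, every such sequence has a convergent subsequence.

## 3 Construction of confining fields

We first estimate the cost of a control assembled from separate pieces.

**Lemma 3.1.** *Fix discs $B_1,\dots,B_n$ with disjoint closures contained in $\Omega$. Let $0\le w_i\in H^1_0(B_i)$ satisfy $e^{w_i}\le1+z_i\nu_i$, where $z_i>0$ and $\nu_i\in L^2(B_i)$ is a probability density. Put $w=\sum_iw_i$ and $p_i=z_i/Z$. Then*
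$$
\frac2\alpha J_\alpha(u)\le\sum_i\Big[T^2\|\nabla w_i\|^2+2p_i\int\Big(Tw_i+\frac V\alpha\Big)\nu_i+p_i^2D(\nu_i)\Big]+C\Big(1+\frac1{\alpha Z}+\sum_i\big(p_i^2+\|w_i\|^2\big)\Big).
$$

*Proof.* We have $Z\ge|\Omega|$ and $\rho\le Z^{-1}+\sum_ip_i\nu_i$. Since $V$, $w$ and $G$ are nonnegative, this bound can be inserted in $\int V\rho$ and in (2.4).

The function $G$ is bounded on $B_i\times B_j$ for $i\ne j$, and $\int_\Omega G(x,y)\,dy\le C$. Hence $D(\rho)\le\sum_ip_i^2D(\nu_i)+C(1+\sum_ip_i^2)$. Finally, $Z^{-1}\int w+\|u\|^2\le C(1+\|w\|^2)$. ∎

The basic piece is a logarithmic profile. It includes a lower-order correction that removes a logarithmic divergence of its second moment.

**Lemma 3.2.** *Assume (V1). Fix $a\in K_0$ and a disc $B=B(a,r)$ with closure in $\Omega$. For each $\lambda\ge1$ there is $\beta_\lambda\in H^1_0(B)$ such that, with $z=\int_Be^{\beta_\lambda}$ and $\nu=e^{\beta_\lambda}\mathbf 1_B/z$,*
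$$
0\le\beta_\lambda\le2\lambda,\qquad\|\beta_\lambda\|\le C,\qquad\|\nabla\beta_\lambda\|^2\le16\pi\lambda+C,
$$
$$
\pi r^2e^\lambda\le z\le2\pi r^2e^\lambda,\qquad\int V\nu\le Ce^{-\lambda},\qquad D(\nu)\le\frac\lambda{4\pi}+C.
$$
*The number $z$ depends only on $r$ and $\lambda$, and is continuous in $\lambda$.*

*Proof.* Let $t=\log(r/|x-a|)$ and $L=\lambda/2$. For $0\le t\le L$, put $v(t)=-2\log(1+\min\{t,L-t\})$. Define $\beta_\lambda=4t+v(t)$ for $0\le t\le L$, and $\beta_\lambda=4L$ for $t\ge L$.

Then $0\le\beta_\lambda\le4\min\{t,L\}$. Since $dx=2\pi r^2e^{-2t}dt$, the bounds on $\|\beta_\lambda\|$ and $z$ follow. We have $v(0)=v(L)=0$, $\int_0^L(v')^2\le8$ and $\int_0^Le^v\le2$. Therefore
$$
\|\nabla\beta_\lambda\|^2=2\pi\int_0^L(4+v')^2dt\le16\pi\lambda+16\pi,\qquad\int_B|x-a|^2e^{\beta_\lambda}=2\pi r^4\Big(\int_0^Le^vdt+\frac14\Big)\le C.
$$
The second estimate bounds $\int V\nu$. Finally, $\nu\le Ce^\lambda$, so $S(\nu)\le\lambda+C$, and (2.3) bounds $D(\nu)$. ∎

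**Theorem 3.1.** *Assume (V1) and fix an integer $1\le n\le\#K$. For every $0<\alpha\le1/e$ there is a control with*
$$
J_\alpha(u)\le\frac{\gamma_n}2\alpha\Lambda+C\alpha,\qquad\int V\rho\le C\alpha,\qquad-C\Lambda\le u\le0.
$$

*Proof.* Choose $n$ distinct points of $K_0$ and small discs of equal radius around them. In each disc use Lemma 3.2 with $\lambda=\Lambda$. Then $Z\ge nz\ge c/\alpha$ and $p_i\le1/n$. Lemma 3.1 gives the first bound, and $\rho\le Z^{-1}+\sum_ip_i\nu_i$ gives the second.

Moreover, $0\le w\le2\Lambda$ and $\rho\le C/\alpha$. Splitting the integral that defines $U$ at $|x-y|=\sqrt\alpha$ gives $0\le U\le C\Lambda$, and the last bound follows. ∎

## 4 The number of concentration points

The next theorem requires no nondegeneracy of the valley, so the cost of a clump is not known explicitly. We cut the clumps out of an almost optimal configuration and reassemble them with different masses.

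**Theorem 4.1.** *Assume (V1). Every limit distribution of an almost optimal family has the form $\mu=\sum_{i=1}^nm_i\delta_{x_i}$, with distinct points $x_i\in K$ and positive masses, where*
$$
m_i\ge8\pi T\sqrt{1-\tfrac1n}\quad\text{for all } i,\qquad n\le N(T).
$$
*In particular, $\mu$ is a single Dirac mass if $T>1/(8\sqrt2\,\pi)$.*

*Proof.* We work along the sequence that defines $\mu$ and omit the index $\alpha$.

**Step 1. A priori bounds.** Theorem 3.1 and (2.5) give
$$
\frac1\alpha\int V\rho+\|\nabla w\|^2+\Big|\int w\rho\Big|+D(\rho)\le C\Lambda. \tag{4.1}
$$
In particular, $\mu$ is supported in $K$. Set $\ell=\log Z$. By (2.6) and (2.2),
$$
\Lambda-C\sqrt\Lambda\le\ell\le C\Lambda. \tag{4.2}
$$
Since $w^-e^w\le1$, we also have $\int w^-\rho\le|\Omega|/Z\to0$.

**Step 2. Cutting out the clumps.** Let $x_1,\dots,x_n$ be distinct points of $\operatorname{supp}\mu$. Fix discs $B_i=B(x_i,2r)$ with disjoint closures in $\Omega$. Fix cutoffs $\xi_i\in C_c^\infty(B_i)$ with $0\le\xi_i\le1$ and $\xi_i=1$ on $B_i'=B(x_i,r)$.

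Let $H=\ell^{3/4}$. For fixed $h\in\mathbb R$, define
$$
g_h(s)=\min\big\{(1+\ell^{-1/8})(s-H)^+,\ (s+H+h)^+\big\}.
$$
For large $\ell$, this function has Lipschitz constant $1+o(1)$, vanishes for $s\le H$, and is at most $2s^2/H$. For $s\ge H$ it is at most $s+H+h$, with equality when $s\ge4\ell^{7/8}$.

Given fixed numbers $h_i$, put $w_i=\xi_ig_{h_i}(w)$. By the Sobolev inequality, (4.1) and (4.2),
$$
\|g_{h_i}(w)\|^2\le4H^{-2}\int w^4\le C\ell^{1/2}.
$$
Hence
$$
\|w_i\|^2=o(\ell),\qquad\|\nabla w_i\|^2\le\int_{B_i}|\nabla w|^2+o(\ell),\qquad0\le w_i\le w^++2H. \tag{4.3}
$$

Let $\nu_i=\rho\mathbf 1_{B_i}/\rho(B_i)$ and $z_i=e^{H+h_i}Z\rho(B_i)$. The set $\{w<4\ell^{7/8}\}$ has $\rho$-mass at most $|\Omega|e^{4\ell^{7/8}-\ell}=o(1)$. Consequently,
$$
e^{w_i}\le1+z_i\nu_i,\qquad\int_{B_i}e^{w_i}\ge e^{H+h_i}Z\big(\rho(B_i')-o(1)\big). \tag{4.4}
$$
Since $\liminf\rho(B_i')\ge\mu(B_i')>0$, inequality (2.2) applied to $w_i$ gives
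$$
\int_{B_i}|\nabla w|^2\ge(16\pi-o(1))\,\ell. \tag{4.5}
$$

Summing over $i$ and using (4.1) and (4.2) bounds $n$. Thus $\mu$ has finite support. From now on, $x_1,\dots,x_n$ are all its atoms, so that $\rho(B_i)$ and $\rho(B_i')$ tend to $m_i=\mu(\{x_i\})$.

**Step 3. Reassembling the clumps.** Along a subsequence, the following limits exist and are finite:
$$
a_i=\lim\frac{T^2}\ell\int_{B_i}|\nabla w|^2,\qquad b_i=\lim\frac1\ell\int\Big(Tw^++\frac V\alpha\Big)\nu_i,\qquad d_i=\lim\frac{D(\nu_i)}\ell.
$$
Define
$$
P_i(m)=a_i+2b_im+d_im^2,\qquad P_*(m)=16\pi T^2+4Tm+\frac{m^2}{4\pi}.
$$
By (2.4), the positivity of $G$, Step 1 and almost optimality,
$$
\sum_{i=1}^nP_i(m_i)\le\liminf\frac2{\alpha\ell}\min J_\alpha. \tag{4.6}
$$

Let $\mathcal A\subset\{1,\dots,n\}$ be nonempty, and let $q_i>0$, $i\in\mathcal A$, have sum one. For each $i\in\mathcal A$, choose $\widetilde P_i$ to be either $P_i$ or $P_*$. We claim that
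$$
\sum_{i=1}^nP_i(m_i)\le\sum_{i\in\mathcal A}\widetilde P_i(q_i). \tag{4.7}
$$

If $P_i$ is chosen, use the piece $w_i$ of Step 2 with $h_i=\log(q_i/m_i)$. If $P_*$ is chosen, fix a disc inside $B_i$ centred at a point of $K_0$ and use Lemma 3.2 there. In that case select $\lambda$ so that $z=q_ie^HZ$, which gives $\lambda=\ell+H+O(1)$.

Let $Z'$ be the normalizing integral for the sum of these pieces. By (4.4), $Z'\ge(1-o(1))e^HZ$. The weights in Lemma 3.1 therefore satisfy $p_i\le q_i+o(1)$. By (4.2), $\alpha e^HZ\to\infty$, so the terms $1/(\alpha Z')$ and $e^{-\lambda}/\alpha$ tend to zero. Lemmas 3.1 and 3.2, together with (4.3), now give
$$
\limsup\frac2{\alpha\ell}\min J_\alpha\le\sum_{i\in\mathcal A}\widetilde P_i(q_i).
$$
In view of (4.6), this proves (4.7).

**Step 4. Comparison of costs.** By (4.5), $a_i\ge16\pi T^2$. By (2.3),
$$
\int w\nu_i=\ell+\log\rho(B_i)+S(\nu_i)\ge\ell+4\pi D(\nu_i)-C,
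$$
so $b_i\ge T(1+4\pi d_i)$. If $d_i>1/(4\pi)$, then $P_i(m_i)>P_*(m_i)$. This contradicts (4.7), applied with all masses unchanged and only the $i$th clump replaced. Hence $d_i\le1/(4\pi)$ for all $i$.

For $n=1$ there is nothing left to prove, so let $n\ge2$. By (4.7), the vector $(m_i)$ minimizes $\sum_iP_i(q_i)$ on the open simplex. The derivatives $P_i'(m_i)$ thus have a common value $\kappa$, and $P_j(m_j)=a_j+\kappa m_j-d_jm_j^2$.

Fix $j$ and apply (4.7) with $\mathcal A=\{i:i\ne j\}$, $\widetilde P_i=P_i$ and $q_i=m_i+m_j/(n-1)$. The terms containing $\kappa$ cancel, and we obtain
$$
16\pi T^2\le a_j\le m_j^2\Big(d_j+\frac1{(n-1)^2}\sum_{i\ne j}d_i\Big)\le\frac{m_j^2}{4\pi}\cdot\frac n{n-1}.
$$
This is the stated bound on $m_j$. The smallest mass is at most $1/n$, so $64\pi^2T^2n(n-1)\le1$. ∎

## 5 Sharp cost of confinement and exact fragmentation

In this section we assume (V2). To show that the clumps remain apart, we need a lower bound whose error is $O(1)$.

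For a probability measure $\rho$ on $\overline\Omega$, set $e_0=R$ and
$$
e_j=e_j(\rho)=\min\Big\{\int\operatorname{dist}(x,X)\,d\rho:\ X\subset\mathbb R^2,\ 1\le\#X\le j\Big\},\qquad j\ge1.
$$
These are the quantization errors of order one [18]. They are nonincreasing and tend to zero, and $e_j=0$ exactly when $\rho$ is supported on at most $j$ points. Since distance functions are $1$-Lipschitz, each $e_j$ is continuous under weak convergence.

The following lemma selects separated portions of the mass. Here $2Q$ is the disc with the same centre as $Q$ and twice the radius.

**Lemma 5.1.** *Fix an integer $M\ge0$. For every probability density $\rho$ on $\Omega$ there are discs $Q_j=B(y_j,r_j)$, $0\le j\le M$, with $y_j\in\Omega$ and $r_j\le R$, such that*
$$
E_j=(\Omega\cap Q_j)\setminus\bigcup_{l>j}2Q_l\qquad\text{satisfies}\qquad\rho(E_j)\,r_j^2\ge c\,e_j^2.
$$

*Proof.* Let $1\le\#X\le j\le M$. For $k\ge0$, put $s_k=2^{k-1}e_j$ and
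$$
A_k=\{x\in\Omega:s_k\le\operatorname{dist}(x,X)<2s_k\}.
$$
Then $e_j\le e_j/2+\sum_k2s_k\rho(A_k)$, so $\sum_k2^k\rho(A_k)\ge1/2$. Hence some $k$ satisfies $\rho(A_k)\ge4^{-k-1}$, that is, $\rho(A_k)s_k^2\ge e_j^2/16$.

The set $A_k$ is covered by at most $Cj$ discs of radius $s_k/4$ centred in $A_k$. One of them, say $B(y,r)$, satisfies
$$
\operatorname{dist}(y,X)\ge4r,\qquad\rho(B(y,r))\,r^2\ge c\,e_j^2. \tag{5.1}
$$

Start with $Q_0=B(y_0,R)$ for any $y_0\in\Omega$. Suppose that $Q_0,\dots,Q_{j-1}$ have been chosen. For $i<j$, consider the current set $(\Omega\cap Q_i)\setminus\bigcup_{i<l<j}2Q_l$. Let $x_i$ be the intersection of a horizontal and a vertical line, each of which bisects the $\rho$-mass of this set.

Choose $Q_j$ by (5.1) with $X=\{x_0,\dots,x_{j-1}\}$. Then $4r_j\le|y_j-x_i|\le\sqrt2R$ for each $i<j$. In particular, $r_j\le R$, and one coordinate of $y_j-x_i$ exceeds $2r_j$ in modulus. Thus $2Q_j$ lies on one side of a bisecting line through $x_i$.

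Removing $2Q_j$ therefore leaves at least half of the mass of each current set. At the end of the construction, $\rho(E_j)\ge2^{-M}\rho(Q_j)$. ∎

**Lemma 5.2.** *Assume (V2) and fix an integer $M\ge0$. For $w\in H^1_0(\Omega)$, let $\varepsilon=(\int V\rho)^{1/2}$. Then*
$$
\|\nabla w\|^2\ge32\pi\sum_{j=0}^M\log^+\frac{e_j}\varepsilon-C.
$$

*Proof.* Since $e_j$ is nonincreasing, it suffices to prove the inequality for every $M$ with $\log$ in place of $\log^+$. Take $Q_j$ and $E_j$ from Lemma 5.1.

By convexity, $|\Omega\cap Q_j|\ge cr_j^2$. The set $K$ lies in finitely many Lipschitz graphs. Hence, for $0<\theta<1$, the points of $Q_j$ within distance $\theta r_j$ of $K$ occupy an area at most $C\theta r_j^2$. Taking $\theta$ small, we find $F_j\subset\Omega\cap Q_j$ such that
$$
|F_j|\ge cr_j^2,\qquad V\ge cr_j^2\ \text{ on }F_j. \tag{5.2}
$$

Define
$$
\nu_j=\frac{\rho\mathbf 1_{E_j}}{\rho(E_j)},\qquad\sigma_j=\frac{\mathbf 1_{F_j}}{|F_j|},\qquad\eta_j=\nu_j-\sigma_j,\qquad\psi_j=\frac1{2\pi}\log\frac1{|\cdot|}*\eta_j,
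$$
and let $\eta=\sum_j\eta_j$ and $\psi=\sum_j\psi_j$. The function $\eta\in L^2$ has compact support and integral zero. Hence $\int_{\mathbb R^2}|\nabla\psi|^2=I(\eta)$ and $\int\nabla w\cdot\nabla\psi=\int w\eta$. Expanding $\int_{\mathbb R^2}|\nabla(w-8\pi\psi)|^2\ge0$ gives
$$
\|\nabla w\|^2\ge16\pi\Big(\int w\eta-4\pi I(\eta)\Big). \tag{5.3}
$$

Put $\phi_j(x)=-\frac1{2\pi}\log(r_j+|x-y_j|)$. The logarithmic potential of any probability density on $Q_j$ is at least $\phi_j$ everywhere, and at most $\phi_j+C$ outside $2Q_j$. For $\sigma_j$, the upper bound also holds on $2Q_j$, because $\sigma_j\le Cr_j^{-2}$. Thus
$$
\psi_j\ge-C\ \text{ on }\mathbb R^2,\qquad\psi_j\le C\ \text{ outside }2Q_j,\qquad I(\eta_j)\le I(\nu_j)+\frac1{2\pi}\log r_j+C.
$$
For $i<j$, the set $E_i$ does not meet $2Q_j$, so
$$
I(\eta_i,\eta_j)=\int\psi_j\nu_i-\int\psi_j\sigma_i\le C.
$$
It follows that $I(\eta)\le\sum_jI(\eta_j)+C$.

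By Jensen's inequality and (5.2),
$$
\int\sigma_j\log\rho\le\log\frac{\rho(F_j)}{|F_j|}\le\log\frac{\varepsilon^2}{r_j^4}+C.
$$
Also, $\int w\eta_j=\int\eta_j\log\rho$ and $\int\nu_j\log\rho=S(\nu_j)+\log\rho(E_j)$. Using (2.3) and Lemma 5.1, we obtain
$$
\int w\eta_j-4\pi I(\eta_j)\ge S(\nu_j)-4\pi I(\nu_j)+\log\frac{\rho(E_j)r_j^2}{\varepsilon^2}-C\ge2\log\frac{e_j}\varepsilon-C.
$$
Summing over $j$ and inserting the result in (5.3) proves the lemma. ∎

We now combine this estimate with the other two terms of (2.4). For $0<r<R$, define
$$
k(r)=\#\{j\ge0:e_j>r\},\qquad\omega(r)=\iint_{|x-y|\le2r}\rho(x)\rho(y)\,dx\,dy.
$$
Thus $k(r)=j$ for $e_j\le r<e_{j-1}$, and $k(r)$ counts the clumps visible at scale $r$. Set
$$
\chi(r)=\begin{cases}1,&k(r)\notin\mathcal N,\\[2pt] \big(\omega(r)-1/k(r)\big)^+,&k(r)\in\mathcal N,\end{cases}
$$
and let $r_*=\frac13\operatorname{dist}(K,\partial\Omega)$.

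**Theorem 5.1.** *Assume (V2). Every $u\in H^1_0(\Omega)$ satisfies*
$$
\|\nabla u\|^2\ge\gamma\log\frac1{\int V\rho}-C, \tag{5.4}
$$
*and $\gamma$ cannot be replaced by a larger constant. If $\varepsilon=(\int V\rho)^{1/2}\le r_*$, then more precisely*
$$
\|\nabla u\|^2\ge\gamma\log\frac1{\varepsilon^2}+c\,\mathcal R-C,\qquad\mathcal R:=\int_\varepsilon^R\chi(r)\frac{dr}r+\log^+\frac\varepsilon{e_{N_*}}. \tag{5.5}
$$

*Proof.* Optimality of $\gamma$ follows from Theorem 3.1 with $n=N_*$. Inequality (5.4) is trivial when $\varepsilon>r_*$, so it remains to prove (5.5). Fix an integer $M$ with $16\pi T^2M\ge\gamma$. Then $M\ge N_*$.

**The gradient term.** Let $\sigma$ be as in (2.6), and let $\zeta\in H^1_0(\Omega)$ solve $-T\Delta\zeta=\sigma$. Then
$$
T^2\|\nabla w\|^2+2T\int w\sigma=T^2\|\nabla(w+\zeta)\|^2-T^2\|\nabla\zeta\|^2.
$$
Since $\zeta$ is bounded, replacing $w$ with $w+\zeta$ changes $\rho$, $\varepsilon$ and $e_j$ by bounded factors. Lemma 5.2 therefore gives
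$$
T^2\|\nabla w\|^2+2T\int w\sigma\ge32\pi T^2\int_\varepsilon^R\min\{k(r),M+1\}\frac{dr}r-C. \tag{5.6}
$$

**The mixed term.** Let $X$ attain $e_M$. Jensen's inequality gives
$$
S(\rho)+1=\int\Big(\log\rho+\frac{\operatorname{dist}(x,X)}{e_M}\Big)\rho\ge-\log\int_\Omega e^{-\operatorname{dist}(x,X)/e_M}dx\ge-\log(2\pi Me_M^2).
$$
Together with $\int w\rho=S(\rho)+\log Z$ and (2.6), this yields
$$
\begin{aligned}
2T\int w\rho-2T\int w\sigma&\ge4T\log\frac R\varepsilon+4T\log\frac R{e_M}-C\\
&\ge8T\int_\varepsilon^R\mathbf 1_{\{k(r)\le M\}}\frac{dr}r+4T\log^+\frac\varepsilon{e_M}-C.
\end{aligned} \tag{5.7}
$$

**The Coulomb term.** If $\operatorname{dist}(x,K)\le r_*$, then $B(x,2r_*)\subset\Omega$. Comparison with the Green's function of this disc gives
$$
2\pi G(x,y)\ge\log^+\frac{2r_*}{|x-y|}=\int_0^{r_*}\mathbf 1_{\{|x-y|\le2r\}}\frac{dr}r.
$$
The remaining points $x$ carry mass at most $C\varepsilon^2$. Hence
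$$
2\pi D(\rho)\ge\int_\varepsilon^{r_*}\big(\omega(r)-C\varepsilon^2\big)\frac{dr}r\ge\int_\varepsilon^R\omega(r)\frac{dr}r-C.
$$

If $k(r)=j$, Markov's inequality gives $j$ closed discs of radius $r$ whose union has mass at least $1-e_j/r$. Divide this union into at most $j$ sets of diameter at most $2r$. By the Cauchy–Schwarz inequality, $\omega(r)\ge(1-e_j/r)^2/j$. Consequently,
$$
\int_{e_j}^{e_{j-1}}\Big(\frac1j-\omega(r)\Big)^+\frac{dr}r\le2.
$$
Summing over $j\le M$, we get
$$
D(\rho)\ge\frac1{2\pi}\int_\varepsilon^R\mathbf 1_{\{k(r)\le M\}}\Big[\frac1{k(r)}+\Big(\omega(r)-\frac1{k(r)}\Big)^+\Big]\frac{dr}r-C. \tag{5.8}
$$

**Summation.** By (2.4), the left-hand sides of (5.6)–(5.8) add up to $\|\nabla u\|^2$. Where $k(r)\le M$, the integrands on the right add up to
$$
2\gamma_{k(r)}+\frac1{2\pi}\Big(\omega(r)-\frac1{k(r)}\Big)^+.
$$
Where $k(r)>M$, their sum is $32\pi T^2(M+1)\ge2\gamma+32\pi T^2$. The sum is therefore at least $2\gamma+c\chi(r)$ wherever $k(r)\le\#K$.

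If $K$ is infinite, this covers every $r$. If $K$ is finite, then $e_{\#K}\le\int\operatorname{dist}(x,K)\rho\le C\varepsilon$. The remaining scales then lie in $(\varepsilon,C\varepsilon)$ and change the estimate only by a constant. Since $e_M\le e_{N_*}$, inequality (5.5) follows. ∎

The remainder in (5.5) determines the number of clumps and their masses.

**Theorem 5.2.** *Assume (V2). Then, as $\alpha\to0$,*
$$
\min_{H^1_0(\Omega)}J_\alpha=\frac\gamma2\,\alpha\log\frac1\alpha+O(\alpha).
$$
*For every almost optimal family and all small $\alpha$,*
$$
c\alpha\le\int V\rho_\alpha\le C\alpha,\qquad c\sqrt\alpha\le e_{N_*}(\rho_\alpha)\le C\sqrt\alpha.
$$
*Every limit distribution of such a family has the form*
$$
\mu=\frac1n\sum_{i=1}^n\delta_{x_i},\qquad x_1,\dots,x_n\in K\ \text{distinct},\quad n\in\mathcal N.
$$
*In particular, $n=\min\{N(T),\#K\}$ if $T\notin\{T_1,T_2,\dots\}$.*

*Proof.* Let $s=\alpha^{-1}\int V\rho$. By (5.4),
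$$
\frac2\alpha J_\alpha(u)\ge\gamma\Lambda+2s-\gamma\log s-C.
$$
The function $2s-\gamma\log s$ is bounded below and tends to infinity as $s\to0$ or $s\to\infty$. Together with Theorem 3.1, this proves the expansion of the minimum. It also shows that $c\le s\le C$ for an almost optimal family. For such a family, (5.5) then gives $\mathcal R\le C$ when $\alpha$ is small.

For $r<e_{N_*}$ we have $k(r)>N_*$ and $\chi(r)=1$. Thus $\mathcal R\ge|\log(e_{N_*}/\varepsilon)|$, which proves the bounds on $e_{N_*}$.

Let $n_-=\min\mathcal N$. For $e_{n_--1}\le r<R$ we have $k(r)<n_-$ and $\chi(r)=1$. Hence $\max\{\varepsilon,e_{n_--1}\}\ge c$, and so $e_{n_--1}\ge c$ for small $\alpha$.

A limit distribution therefore satisfies $e_{N_*}(\mu)=0<e_{n_--1}(\mu)$. It has exactly $n$ atoms for some $n\in\mathcal N$, and these lie in $K$. Denote their masses by $m_i$.

Choose $0<\bar r<e_{n-1}(\mu)$ such that $2\bar r$ is smaller than every distance between distinct atoms. For each fixed $r\in(0,\bar r)$, along the sequence we eventually have $r>\varepsilon$ and $k(r)=n$, while $\omega(r)\to\sum_im_i^2$. By Fatou's lemma,
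$$
\int_0^{\bar r}\Big(\sum_{i=1}^nm_i^2-\frac1n\Big)\frac{dr}r\le\liminf\mathcal R<\infty.
$$
Since $\sum_im_i^2-1/n=\sum_i(m_i-1/n)^2$, every mass equals $1/n$. ∎

We comment on the pointwise bounds $M_1\le u\le M_2$ used in [1, 3]. Inequality (5.4) holds for every control, so it holds under such bounds. If the bounds are fixed, the densities remain uniformly bounded and cannot collapse. If instead $M_2\ge0$ and $M_1\le-C\log(1/\alpha)$, with $C$ from Theorem 3.1, then under (V2) the constrained minimizers are almost optimal. Theorem 5.2 applies to them.

## 6 Examples

Let $\Omega$ be the unit disc. The first transition temperatures are
$$
T_1\approx0.0281,\qquad T_2\approx0.0162,\qquad T_3\approx0.0115,
$$
and $N(T)\sim1/(8\pi T)$ as $T\to0$.

**Example 1 (isolated wells).** After adding $1$, the two Gaussian valleys of [1] satisfy (V2) with $K=\{0\}$. At $T=1$, Theorem 5.2 gives for both
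$$
\min J_\alpha=\frac{(8\pi+1)^2}{8\pi}\,\alpha\log\frac1\alpha+O(\alpha).
$$
Now let a smooth valley attain its minimum at exactly $m\ge2$ points, all interior and nondegenerate. Every limit distribution occupies all $m$ wells if $T<T_{m-1}$. If $T>T_{m-1}$, every limit distribution leaves at least one well empty, however symmetric the valley is.

**Example 2 (a flat valley).** The third experiment of [1] uses a step function on a four-leaf clover. Let $O$ be any such open set with $\overline O\subset\Omega$, and let $V=1-\mathbf 1_O$. By Theorem 4.1, at $T=1$ every limit distribution is a single Dirac mass in $\overline O$. The outline of the clover is lost as $\alpha\to0$.

**Example 3 (a ring).** Let $V$ be radial and satisfy (V2) with $K=\{|x|=a\}$, where $0<a<1$. This includes $V=(|x|^2-a^2)^2$. After adding a constant, it also includes the annular valley of [3, Section 8], for which $a=9/20$. For $T_n<T<T_{n-1}$, every limit distribution consists of exactly $n$ equal masses on the circle. The next theorem measures the cost of keeping the ring intact.

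**Theorem 6.1.** *In Example 3, for all small $\alpha$,*
$$
c\,\alpha^{2/3}\le\inf\{J_\alpha(u):u\in H^1_0(\Omega)\text{ radial}\}\le C\alpha^{2/3}.
$$
*In particular, no optimal control is radial when $\alpha$ is small.*

*Proof.* If $u$ is radial, then so are $w$ and $\rho$, by uniqueness for (2.1). Let $\varepsilon=(\int V\rho)^{1/2}$. For the lower bound we may assume that $\varepsilon$ is small, since $J_\alpha(u)\ge\varepsilon^2$.

By Markov's inequality, half of the mass lies within distance $C_1\varepsilon$ of $K$. Hence $\rho\ge c_1/\varepsilon$ at some radius in that annulus. Since the total mass is one, for a sufficiently large fixed $C_2$ there is a radius in $[a,a+C_2\varepsilon]$ at which $\rho\le c_1/(2\varepsilon)$.

Thus $w$ varies by at least $\log2$ over a radial interval of length $O(\varepsilon)$ near $a$. The Cauchy–Schwarz inequality gives $\|\nabla w\|^2\ge c/\varepsilon$. By (2.5),
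$$
J_\alpha(u)\ge\varepsilon^2+\frac{c\alpha}\varepsilon-C\alpha\ge c\,\alpha^{2/3}.
$$

For the upper bound, fix $0<b<\min\{a,1-a\}$, let $h=\alpha^{1/3}$, and take
$$
w(x)=4\log^+\frac b{\max\{\operatorname{dist}(x,K),h\}}.
$$
Direct integration gives $Z\ge ch^{-3}$, $\int Ve^w\le C/h$ and $\|\nabla w\|^2\le C/h$. Since $w\le C\log(1/h)$, the other terms of (2.4) are $O(\log(1/h))$, where we use (2.3) for $D(\rho)$. Also $\|u\|\le C$. Therefore $J_\alpha(u)\le C(h^2+\alpha/h)\le C\alpha^{2/3}$.

The last assertion follows from Theorem 5.2, because $\alpha\log(1/\alpha)=o(\alpha^{2/3})$. ∎

An iteration that starts from $u=0$ and commutes with all rotations produces only radial controls. In Example 3, with the normalization $\min V=0$, its cost exceeds the optimum by a factor of at least $c\,\alpha^{-1/3}/\log(1/\alpha)$. These statements are asymptotic, and we make no claim about the particular weights used in the computations of [1, 3].

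## Conclusion

The ensemble design problem for planar Vlasov–Poisson equilibria was analysed in the limit of vanishing $H^1$ regularization, without pointwise bounds on the control. Under (V1), the optimal plasma concentrates at no more than $N(T)$ points, whatever the geometry of the valley. Under (V2), the best constant in the confinement inequality was identified, the optimal value was found up to $O(\alpha)$, and the limiting masses were shown to be equal. Their number is $\min\{N(T),\#K\}$ away from the transition temperatures.

The positions of the masses within $K$ are not determined here. In particular, we do not know whether they form a regular polygon when the valley is a ring.
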